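# Tree equivalents and global synchronization of weakly-connected oscillator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Area aggregation replaces a large network by a small one with a similar linearized response. We show that a linear network equivalent also constrains global nonlinear behavior. The setting is an undirected network with lossless sinusoidal coupling, zero injections and arbitrary strictly positive real node dynamics. Such a network synchronizes from almost every initial state whenever its Laplacian is within a factor $\kappa<1.1$ of the Kron reduction of a tree, whatever the size, depth and weights of the tree. For networks sufficiently close to a block model with weak ties, we relate the stable states to those of the reduced network. We also prove the sharp spectral criterion $\lambda_2+\lambda_3>\lambda_n$. Finally, an assortative two-community stochastic block model with comparable community sizes and a fixed weight ratio is, with high probability, either disconnected or globally synchronizing.

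## I. Introduction

Many large networks consist of tightly-connected areas joined by weak ties. The nodes of an area tend to move together, which suggests replacing each area by one node. In power systems, such reduced models are used to decide whether synchronism returns after a large disturbance. This is a nonlinear question, since the network may instead settle into a state with circulating flows.

Slow coherency theory [2] justifies aggregation near coherent motion. Min and Mallada [1] removed its restrictions on the node dynamics. They showed that a linear network with a large third Laplacian eigenvalue $\lambda_3$ has a nearly rank-two response, and that this is the response of a two-node network when the graph is close to a two-block model. An extension to more areas appears in [3], and the one-area theory in [4]. These results concern the linearization and do not see other attractors.

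A separate literature asks which graphs synchronize globally under the Kuramoto model. Positive answers are known for dense graphs [5]–[7], expanders [8] and connected Erdős–Rényi graphs [9]. To our knowledge the strongest spectral test is $\lambda_n<2\lambda_2$, due to Rakoto Endor and Waldspurger [10] and, with diagonal normalization, to McRae [11]. Each of these conditions excludes a weak cut between two large areas. Other results allow poor expansion but require an exact structure: threshold and quasi-threshold graphs [12], and weight matrices of rank-width one [13].

Can an approximate reduced model, computed from the Laplacian alone, determine where the nonlinear network ends up? For the model of Section II we prove the following.

1. The condition $\lambda_2+\lambda_3>\lambda_n$ implies global synchronization, and no larger open region of these three eigenvalues does (Theorem 2).
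2. Every network within a factor $\kappa<11/10$ of a Kron-reduced tree is globally synchronizing. For any equivalent of this accuracy, the energy of every stable state is bounded in terms of the edges that lie on its cycles (Theorem 3). This is the main result.
3. For networks sufficiently close to a weakly tied block model, every stable state is near a stable state of the reduced network, and every strictly stable reduced state lifts (Theorem 5).
4. In the weighted stochastic block model of [1], with comparable community sizes and a fixed weight ratio, disconnection is asymptotically the only obstruction to global synchronization (Theorem 7).

In contrast to [5]–[11], we need no lower bound on the algebraic connectivity. In contrast to [12], [13], the main hypothesis tolerates a fixed relative error at every network size, so it survives random sampling and sparsification of the edges. Kron-reduced trees have rank-width one, and we claim no novelty for exact tree equivalents.

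Section II sets up the model. Sections III and IV treat deterministic and random networks, and Section V allows nonzero injections. The longer proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $\theta_{ij}=\theta_i-\theta_j$, and $\mathrm i$ is the imaginary unit. Products and functions of vectors are entrywise. Sums with weights $w_{ij}$ run over unordered pairs.

## II. Preliminaries

### A. Network Model

Consider a connected undirected graph on $[n]$ with weights $w_{ij}\ge0$ and Laplacian $L$. For $f\in\mathbb C^n$ and phases $\theta\in(\mathbb R/2\pi\mathbb Z)^n$, let
$$
\mathcal E(f)=\sum w_{ij}|f_i-f_j|^2,\qquad U(\theta)=\sum w_{ij}(1-\cos\theta_{ij}).
$$
We identify $\theta$ with $z=e^{\mathrm i\theta}=x+\mathrm iy$, so that $U(\theta)=\mathcal E(z)/2$. The dynamics are
$$
\dot\theta_i=\omega_i,\qquad \omega_i=g_i(s)u_i,\qquad u_i=-\sum_jw_{ij}\sin\theta_{ij}. \tag{1}
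$$
Each $g_i$ is a positive constant or a proper, strictly positive real rational function, taken in a minimal realization. The choice $g_i=1$ gives the Kuramoto model. Linearizing at $\theta=0$ gives the model of [1] with coupling dynamics $1/s$.

We call $\theta$ a *stable state* if $\nabla U(\theta)=0$ and $\nabla^2U(\theta)\succeq0$. Equivalently, for all real $v$,
$$
\sum w_{ij}\sin\theta_{ij}\,(v_i-v_j)=0,\qquad Q(v):=\sum w_{ij}\cos\theta_{ij}\,(v_i-v_j)^2\ge0. \tag{2}
$$
This includes all local minima of $U$, and possibly degenerate saddles. The state is *strictly stable* if $Q(v)>0$ for all nonconstant $v$, and *synchronous* if $z$ is constant. The network is *globally synchronizing* if every stable state is synchronous.

These notions depend only on the graph. The next lemma, proved by standard arguments, connects them to (1).

**Lemma 1.** For any such $g_1,\dots,g_n$, every trajectory of (1) converges to an equilibrium, and for almost every initial state the limiting phases form a stable state. Moreover, if an open set $O$ of phases satisfies $\inf_OU<\min_{\partial O}U$, then a nonempty open set of initial states has $\theta(t)\in O$ for all $t\ge0$.

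### B. Network Equivalents

Let $H$ be a finite connected graph with conductances $c_e>0$ whose vertex set contains $[n]$. Its other vertices are *hidden*. The Kron reduction of $H$ [14] has the quadratic form
$$
\mathcal E_H(f)=\min\Big\{\sum_{e=uv}c_e|F_u-F_v|^2:\ F=f\text{ on }[n]\Big\}.
$$
The minimizer is the harmonic extension of $f$. We call $H$ a *$\kappa$-equivalent* of $L$ if
$$
\mathcal E_H(f)\le\mathcal E(f)\le\kappa\,\mathcal E_H(f)\quad\text{for all }f. \tag{3}
$$
For a given $H$, checking (3) is a generalized eigenvalue problem. Trees with hidden vertices have long been used in this way as preconditioners [15].

Hidden vertices let a tree describe a highly meshed network. For example, let $D=\operatorname{diag}(d_i)\succ0$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $D^{-1}L$. The star with a hidden center and conductances $\lambda_2d_i$ is a $(\lambda_n/\lambda_2)$-equivalent.

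## III. Global Synchronization for Networks with Block Structure

### A. A Criterion Involving $\lambda_3$

The linear analysis in [1] moves attention from $\lambda_2$ to $\lambda_3$. Our first result determines how far this is possible for (1).

**Theorem 2.** Let $n\ge3$, let $D$ be any positive diagonal matrix, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $D^{-1}L$. The network is globally synchronizing if
$$
\lambda_2+\lambda_3>\lambda_n. \tag{4}
$$
Conversely, let $0<\ell\le\ell'$ and $\ell+\ell'<\ell''$. There are six-node networks with a nonsynchronous strictly stable state for which, with a suitable $D$, the triple $(\lambda_2,\lambda_3,\lambda_n)$ is arbitrarily close to $(\ell,\ell',\ell'')$.

Consider the two-block graph of [1], with weight $\alpha$ inside the blocks and $\beta\le\alpha$ between them. Let $D$ hold the row sums of its block-constant adjacency matrix. Then $\lambda_3=\lambda_n=1$, so (4) holds for every $\beta>0$. For equal blocks, the test $\lambda_n<2\lambda_2$ needs $\beta>\alpha/3$.

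The converse also shows that nonsynchronous stable states exist with $\lambda_3/\lambda_n$ arbitrarily close to one. A large $\lambda_3$ alone is therefore not enough. To handle very weak ties robustly, we use the relative comparison (3).

### B. Networks Close to a Tree

Let $C(H)$ be the total conductance of the edges of $H$ that lie on a cycle.

**Theorem 3.** If $H$ is a $\kappa$-equivalent of $L$ with $\kappa<11/10$, then every stable state satisfies
$$
U(\theta)\le\frac{2\kappa^2}{11-10\kappa}\,C(H). \tag{5}
$$
In particular, if $H$ is a tree, the network is globally synchronizing.

*Proof sketch.* Extend $z$ harmonically to $Z$ on $H$, and consider the flow $J_{uv}=\operatorname{Im}(\bar Z_uZ_v)$. Twisting the phases along the gradient part of $J$ lowers the energy of the equivalent. Since $z$ is an equilibrium of the true network, that part must be small. On the other hand, stability gives $\mathcal E(z^2)\ge2\mathcal E(z)$, and an identity for harmonic functions shows that this requires a large $J$. Hence $J$ circulates, which is impossible on a tree. Details are in Appendix C. ∎

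The constant $11/10$ is not optimized. By Theorem 2 with $\ell=\ell'$, it cannot exceed $2$.

The two-block graph has an exact tree equivalent, as does every nested version of it. A *hierarchy* is a family of subsets of $[n]$, called clusters, obtained by repeatedly partitioning $[n]$ down to singletons.

**Proposition 4.** Let $w_{ij}=\sum_{S\ni i,j}b_S$, where $S$ runs over the nonsingleton clusters of a hierarchy, $b_S\ge0$ and $b_{[n]}>0$. Then $L$ has a $1$-equivalent that is a tree.

Thus every network whose Laplacian lies between $L$ and $\kappa L$, for such an $L$ and $\kappa<11/10$, is globally synchronizing. The number of levels, the cluster sizes and the ratios between weights are unrestricted.

### C. Reduction to $k$ Aggregate Nodes

We now allow the areas to be meshed. Let $\hat L$ be the Laplacian of a connected *reduced network* on $k\ge2$ nodes, with quadratic form $\hat{\mathcal E}$. Take a partition $\mathcal I_1,\dots,\mathcal I_k$ of $[n]$ and weights $d_i>0$. Put $\nu_a=\sum_{i\in\mathcal I_a}d_i$, and let $m_a(f)$ be the $d$-weighted mean of $f$ on $\mathcal I_a$. Define
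$$
\mathcal B(f)=\sum_a\sum_{i\in\mathcal I_a}d_i|f_i-m_a(f)|^2+\hat{\mathcal E}(m(f)). \tag{6}
$$
We call $L$ an *$\epsilon$-block network over $\hat L$* if, for some such partition and weights,
$$
(1-\epsilon)\mathcal B\le\mathcal E\le(1+\epsilon)\mathcal B,\qquad \hat L\preceq\epsilon\operatorname{diag}(\nu_a). \tag{7}
$$

For example, suppose each area is connected and its nonzero normalized Laplacian eigenvalues lie within $\eta<1$ of one. Suppose also that at each node the ties weigh at most $\eta$ times the internal degree. Take $d_i$ to be the internal degree and let $\hat L$ carry the total tie weights. The tie energy of any $r$ is at most $2\eta\sum d_i|r_i|^2$. Applying this to the deviations from the area means, and to area-wise constant vectors, gives (7) with $\epsilon=O(\sqrt\eta)$.

**Theorem 5.** For every $\hat L$ and $\delta>0$ there is $\epsilon>0$ such that every $\epsilon$-block network over $\hat L$, of any size, has the following properties.

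1. For each stable state $z$ there is a stable state $\zeta$ of the reduced network with
$$
\frac1{\nu_a}\sum_{i\in\mathcal I_a}d_i|z_i-\zeta_a|^2\le\delta\quad\text{for all }a. \tag{8}
$$
2. If the reduced network is globally synchronizing, so is the full network.
3. For each strictly stable reduced state $\zeta$, some local minimum of $U$ satisfies (8). If $\zeta$ is nonsynchronous, a nonempty open set of initial states of (1) fails to synchronize.

By part 1 and Lemma 1, the areas become coherent in the mean-square sense (8) from almost every initial state. Coherence of the initial state is not assumed.

*Remark.* If the reduced network is a tree or a triangle, $\epsilon=0.03$ suffices for global synchronization, whatever its size and weights (Appendix E).

## IV. Global Synchronization for Networks under Weighted Stochastic Block Model

Suppose each pair $ij$ independently receives weight $W_{ij}$ with probability $P_{ij}$, and weight zero otherwise. The sampling argument of [19] extends Theorem 3 to this setting.

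**Proposition 6.** Suppose $\mathbb EL$ has a $1$-equivalent that is a tree, as in Proposition 4. Let $R_{ij}$ be the effective resistances of $\mathbb EL$, and let $\rho=\max_{P_{ij}>0}W_{ij}R_{ij}$. The network is connected and globally synchronizing with probability at least $1-2n\,e^{-1/(1500\rho)}$.

*Proof.* On $\mathbf 1^\perp$, the matrix $(\mathbb EL)^{-1/2}L(\mathbb EL)^{-1/2}$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm at most $\rho$. By the matrix Chernoff bound [20], its spectrum leaves $[1-t,1+t]$ with probability at most $2ne^{-t^2/(3\rho)}$ for $0<t<1$. Take $t=1/22$, rescale the tree, and apply Theorem 3 with $\kappa=23/21$. ∎

For the two-community model of [1] we obtain an exact answer. In that model, a pair inside a community is joined with probability $p$ and weight $w_p$. A pair across the communities is joined with probability $q$ and weight $\gamma w_p$.

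**Theorem 7.** Fix $c_0>0$ and $\gamma\in(0,1]$. Suppose both communities have at least $c_0n$ nodes, and let $0\le q\le p\le1$ depend arbitrarily on $n$. Then
$$
\mathbb P(\text{the network is connected but not globally synchronizing})\to0 .
$$

*Proof sketch.* Attach each node to a hidden vertex for its community, with conductance equal to its realized degree, and join the two hidden vertices. With high probability, a connected sample has such a tree as a $(1+o(1))$-equivalent. Details are in Appendix F. ∎

The theorem covers the critical window for connectivity, where nodes of degree one occur, and communities joined by a single edge. When $q/p\to0$ the normalized algebraic connectivity tends to zero, so the expansion criteria of [8], [9], [11] do not apply.

## V. Application: Operating Points of Loaded Power Networks

With constant voltage magnitudes and lossless lines, (1) models a generator network. The generator model of [1],
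$$
g_i(s)=\Big(m_is+d_i+\frac{r_i^{-1}}{\tau_is+1}\Big)^{-1},
$$
is strictly positive real for all positive parameters. The preceding results therefore hold for all inertias, dampings and turbine constants.

Given injections $P\in\mathbb R^n$, an *operating point* is a solution of $\nabla U(\theta)=P$. It is *stable* if $\nabla^2U(\theta)\succeq0$. The Laplacian used in [1] is the sensitivity matrix $L^*=\nabla^2U(\theta^*)$ at a nominal operating point $\theta^*$. Under light loading, this local matrix can exclude every other stable operating point.

**Theorem 8.** Suppose $\cos\theta^*_{ij}>0$ and $|\tan\theta^*_{ij}|\le\tau$ on every line, and $L^*$ has a $\kappa$-equivalent that is a tree. If
$$
4\Big(\tau+\sqrt{\tau^2+2(\kappa-1)}\Big)^2<3-3\tau-2\kappa, \tag{9}
$$
then $\theta^*$ is the only stable operating point, up to a common rotation.

Condition (9) holds for $\kappa=1$ with nominal line angles up to $9^\circ$, and for $\kappa=1.04$ with angles up to $5^\circ$. The excluded operating points may have arbitrary line angles. We do not claim almost global convergence when $P\ne0$.

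## VI. Conclusion

For lossless networks with zero injections and strictly positive real nodes, a tree equivalent of fixed accuracy certifies synchronization from almost every initial state. For nearly block-structured networks with weak ties, the reduced network locates all stable states. The best constant in Theorem 3 lies between $11/10$ and $2$ and remains open. We also leave open when the lift in Theorem 5 is unique, and whether the results extend to lossy lines.

## Appendix

### A. Proof of Lemma 1

Write the node dynamics as $\dot\xi=A\xi+Bu$, with output $\omega$. The Kalman–Yakubovich–Popov lemma [23, Lemma 6.3] gives a positive definite quadratic form $S$ and $c>0$ with $\dot S\le u^T\omega-c(\|\xi\|^2+\|\omega\|^2)$. Since $u=-\nabla U$, the function $V=S+U$ satisfies
$$
\dot V\le-c(\|\xi\|^2+\|\omega\|^2).
$$
Hence $\xi$ is bounded. Initial states with $\theta\in O$ and $V<\min_{\partial O}U$ never reach $\partial O$, which proves the last claim.

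Let $V_1=V-\varepsilon u^TB^T\xi$. Since $\dot u=-\nabla^2U\,\omega$,
$$
\tfrac{d}{dt}(u^TB^T\xi)\ge\tfrac12\|Bu\|^2-C(\|\xi\|^2+\|\omega\|^2).
$$
Each node has $B_i\neq0$ or is a positive constant gain, so $\|u\|^2\le C(\|Bu\|^2+\|\omega\|^2)$. For small $\varepsilon$ we obtain $\dot V_1\le-c'(\|\xi\|^2+\|u\|^2)$.

Both $\nabla V_1$ and the vector field $X$ of (1) are $O(\|\xi\|+\|u\|)$. Thus $\dot V_1\le-c''\|\nabla V_1\|\|X\|$. Near an accumulation point, the analytic function $V_1$ obeys a Łojasiewicz inequality $|V_1-V_\infty|^\varrho\le C\|\nabla V_1\|$ with $\varrho<1$. There, $(V_1-V_\infty)^{1-\varrho}$ decreases at a rate at least a constant times $\|X\|$. As in [24], the trajectory has finite length and converges. Its limit has $\xi=0$ and $u=0$.

Suppose $\nabla^2U$ has a negative eigenvalue at an equilibrium. For real $s\ge0$, the symmetric matrix $\operatorname{diag}(s/g_i(s))+\nabla^2U$ has a negative eigenvalue at $s=0$ and is positive definite for large $s$. It therefore has a null vector $v$ at some $s>0$. Then $(\xi,\theta)=(-(sI-A)^{-1}B\nabla^2Uv,\ v)$ is an eigenvector of the linearization with eigenvalue $s$.

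By the center-stable manifold theorem [25, Theorem III.7], the points whose forward orbits stay in a small neighborhood of this equilibrium form a null set. Countably many such neighborhoods cover all these equilibria. The time-one map is a diffeomorphism, so the initial states converging to them form a null set. ∎

### B. Proof of Theorem 2

*Sufficiency.* Scale $D$ to have trace one, and let $\langle\cdot\rangle$ denote the $D$-weighted mean. Let $z$ be a nonsynchronous stable state. Rotate it so that $x$ and $y$ are uncorrelated, with variances $V_x$ and $V_y$.

Both variances are positive. Otherwise $z$ lies on a line and takes exactly two values. Let $v$ be the indicator of one value. The first condition in (2) makes the values antipodal, and then $Q(v)<0$.

We test stability along $x$ and $y$, as in [5], [6], but keep the two tests separate. The sum-to-product formulas give
$$
\begin{aligned}
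(1+\cos\theta_{ij})(x_i-x_j)^2&=\sin^2\theta_{ij}-\sin\theta_{ij}\,(x_iy_i-x_jy_j),\\
(1+\cos\theta_{ij})(y_i-y_j)^2&=\sin^2\theta_{ij}+\sin\theta_{ij}\,(x_iy_i-x_jy_j).
\end{aligned}
$$
Sum with weights $w_{ij}$ and use (2) with $v=xy$. Since $|z_i^2-z_j^2|^2=4\sin^2\theta_{ij}$,
$$
\mathcal E(x)+Q(x)=\mathcal E(y)+Q(y)=\tfrac14\mathcal E(z^2). \tag{10}
$$

At an equilibrium, $Lz=\Lambda z$ with $\Lambda$ real and diagonal. Hence
$$
(z^2)^*Lz=\sum_i\Lambda_{ii}\bar z_i=\overline{\mathbf 1^TLz}=0 .
$$
Put $r=z-\langle z\rangle$, $b=(V_x-V_y)/(V_x+V_y)$ and $F=z(r-b\bar r)$. Because $z\bar z=1$, the vector $F$ equals $z^2$ plus a multiple of $z$ plus a constant. The orthogonality just shown gives
$$
\mathcal E(z^2)\le\mathcal E(F)\le\lambda_n\langle|F|^2\rangle=\lambda_n\big[(1-b)^2V_x+(1+b)^2V_y\big]=\frac{4\lambda_nV_xV_y}{V_x+V_y}.
$$
The centered and normalized vectors $x,y$ are $D$-orthonormal and $D$-orthogonal to $\mathbf 1$. Ky Fan's minimum principle and (10) now yield
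$$
\lambda_2+\lambda_3\le\frac{\mathcal E(x)}{V_x}+\frac{\mathcal E(y)}{V_y}\le\frac{\mathcal E(z^2)}4\Big(\frac1{V_x}+\frac1{V_y}\Big)\le\lambda_n ,
$$
contradicting (4).

*Sharpness.* We split two corners of the degenerate square state, a device also used for dense graphs [16]. Put $K=\ell''/\ell-1>1$ and $\sigma=\sin\chi$, with $\chi>0$ small. Take nodes $N,S,A_\pm,B_\pm$ and the following weights:

- $1\pm K\sigma$ from $N$ to $A_\pm$ and to $B_\pm$;
- $1\mp K\sigma$ from $S$ to $A_\pm$ and to $B_\pm$;
- $K$ on $A_+A_-$ and on $B_+B_-$.

Let $D$ equal $4/\ell'$ at $N,S$ and $2/\ell$ elsewhere. At $\chi=0$ the spectrum of $D^{-1}L$ is $0,\ell,\ell',\ell+\ell',\ell'',\ell''$.

The phases $\theta_N=\pi/2$, $\theta_S=-\pi/2$, $\theta_{A_\pm}=\pm\chi$, $\theta_{B_\pm}=\pi\mp\chi$ form an equilibrium, by symmetry and the identity $2K\sigma\cos\chi=K\sin2\chi$. Write $v_{A_\pm}=a\pm h$ and $t=v_N-v_S$. The five edges meeting $A_\pm$ contribute
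$$
K\sigma^2(v_N+v_S-2a)^2+K\sigma^2t^2-4\sigma th+4Kh^2\cos^2\chi
$$
to $Q(v)$. This is positive definite in $(v_N+v_S-2a,\ t,\ h)$ when $K\cos\chi>1$. The edges meeting $B_\pm$ contribute a form of the same kind. So the state is strictly stable for all small $\chi>0$. ∎

### C. Proof of Theorem 3

Orient the edges of $H$. For $e=(u,v)$ put $dF_e=F_v-F_u$, and give edge functions the inner product $\langle X,Y\rangle=\operatorname{Re}\sum_ec_e\bar X_eY_e$.

Let $z$ be a stable state and $Z$ its harmonic extension. The maximum principle gives $|Z|\le1$. Define $J_e=\operatorname{Im}(\bar Z_uZ_v)$, and let $d\phi$ be the orthogonal projection of $J$ onto gradients of real functions. Put
$$
E_0=\mathcal E_H(z)=\|dZ\|^2,\qquad \Gamma=\|d\phi\|^2=\langle J,d\phi\rangle,\qquad R=\|J-d\phi\|^2 .
$$
Then $\|J\|^2=\Gamma+R$.

*Step 1: the gradient part is small.* Define
$$
h(t)=\mathcal E(ze^{-\mathrm it\phi}),\qquad h_H(t)=\|d(Ze^{-\mathrm it\phi})\|^2 .
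$$
Since $Ze^{-\mathrm it\phi}$ extends $ze^{-\mathrm it\phi}$, (3) gives $h\le\kappa h_H$.

We have $h(t)=2\sum w_{ij}\big(1-\cos(\theta_{ij}-t\phi_{ij})\big)$. By (2), $h'(0)=0$. As the weights are nonnegative, $|h''|\le2\mathcal E(\phi)\le2\kappa\Gamma$. Hence
$$
h(\tfrac12)\ge E_0-\kappa\Gamma/4 .
$$
Next,
$$
h_H(t)=\sum_ec_e\Big(|Z_u|^2+|Z_v|^2-2\operatorname{Re}\big(\bar Z_uZ_ve^{-\mathrm it\,d\phi_e}\big)\Big).
$$
Thus $h_H'(0)=-2\langle J,d\phi\rangle=-2\Gamma$ and $|h_H''|\le2\Gamma$, so
$$
h_H(\tfrac12)\le E_0-3\Gamma/4. \tag{11}
$$
Combining these bounds gives
$$
\Gamma\le2(1-1/\kappa)E_0. \tag{12}
$$

*Step 2: the energy of $z^2$.* The function $(1-|Z|^2)Z$ vanishes on $[n]$, and $Z$ is harmonic at the hidden vertices. Summation by parts gives
$$
\langle dZ,\ d(|Z|^2Z)\rangle=\|dZ\|^2=E_0 .
$$
On one edge put $M=(Z_u+Z_v)/2$ and $\Delta=Z_v-Z_u$. Then $J_e=\operatorname{Im}(\bar M\Delta)$, $d(Z^2)_e=2M\Delta$, and
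$$
d(|Z|^2Z)_e=2\operatorname{Re}(\bar M\Delta)M+\big(|M|^2+|\Delta|^2/4\big)\Delta .
$$
Consequently
$$
\operatorname{Re}\big(\bar\Delta\,d(|Z|^2Z)_e\big)=3|M|^2|\Delta|^2-2J_e^2+|\Delta|^4/4\ \ge\ \tfrac34|d(Z^2)_e|^2-2J_e^2 .
$$
Summing over the edges,
$$
\mathcal E_H(z^2)\le\|d(Z^2)\|^2\le\tfrac43E_0+\tfrac83(\Gamma+R). \tag{13}
$$

*Step 3: stability forces circulation.* By (10), $\mathcal E(z^2)\ge2\mathcal E(z)\ge2E_0$. Together with (3), (12) and (13), this gives
$$
\frac2\kappa E_0\le\frac43E_0+\frac{16}3\Big(1-\frac1\kappa\Big)E_0+\frac83R ,
$$
that is,
$$
(11/\kappa-10)\,E_0\le4R. \tag{14}
$$
Every edge function supported on the bridges of $H$ is a gradient. Hence, for any real function $\psi$ on the vertices,
$$
R\le\sum_{e\text{ on a cycle}}c_e(J_e-d\psi_e)^2. \tag{15}
$$
Taking $\psi=0$ gives $R\le C(H)$. Since $U(\theta)\le\kappa E_0/2$, (5) follows. For a tree, $C(H)=0$, so $z$ is constant. ∎

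### D. Proof of Proposition 4

Let $f_S$ be the mean of $f$ on the cluster $S$, and let $\Lambda_S=\sum_{S'\supseteq S}b_{S'}|S'|$. Decomposing variances along the hierarchy gives
$$
\mathcal E(f)=\sum_Sb_S|S|\sum_{i\in S}|f_i-f_S|^2=\sum_S\Lambda_S\sum_{T\text{ child of }S}|T|\,|f_T-f_S|^2. \tag{16}
$$
Make each nonsingleton cluster a hidden vertex. Join $S$ to each child $T$ by the resistance $(\Lambda_S^{-1}-\Lambda_T^{-1})/|T|\ge0$, with $\Lambda_T^{-1}=0$ for singletons. Contract the edges of zero resistance, which join hidden vertices only.

We claim that, given the value $t$ at $S$, the least energy of the subtree below $S$ is $I_S+\Lambda_S|S|\,|t-f_S|^2$. Here $I_S$ is the part of the last sum in (16) indexed by clusters contained in $S$.

By induction and addition of series resistances, the branch through a child $T$ has least energy $I_T+\Lambda_S|T|\,|t-f_T|^2$. Summing over the children proves the claim. Minimizing over $t$ at the root gives $\mathcal E_H=\mathcal E$. ∎

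### E. Proof of Theorem 5

Let $H$ consist of the reduced network on $k$ hidden vertices, with each $i\in\mathcal I_a$ attached to vertex $a$ by conductance $d_i$. Then
$$
\mathcal E_H(f)=\sum_a\sum_{i\in\mathcal I_a}d_i|f_i-m_a(f)|^2+\min_{F\in\mathbb C^k}\Big\{\sum_a\nu_a|F_a-m_a(f)|^2+\hat{\mathcal E}(F)\Big\}. \tag{17}
$$
By (7), $\hat{\mathcal E}(m)^{1/2}\le\hat{\mathcal E}(F)^{1/2}+(\epsilon\sum_a\nu_a|F_a-m_a|^2)^{1/2}$. Cauchy–Schwarz then gives $\mathcal B/(1+\epsilon)\le\mathcal E_H\le\mathcal B$. After its conductances are multiplied by $1-\epsilon$, $H$ is a $\kappa$-equivalent with $\kappa=(1+\epsilon)^2/(1-\epsilon)$.

For $\epsilon\le0.03$ we have $\kappa<11/10$. A triangle can be replaced by a star without changing $\mathcal E_H$. This proves the Remark.

For the theorem, it suffices to consider arbitrary sequences of networks with $\epsilon\to0$, passing to subsequences as needed. The limiting arguments in parts 1 and 3 follow the pattern of [17] and [18].

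*Part 1.* Let $z$ be stable and $m=m(z)$. Theorem 3 bounds $\mathcal B(z)$ by a constant depending only on $\hat L$. In particular $\nu_a(1-|m_a|^2)$ is bounded. Since $\nu_a\ge\hat L_{aa}/\epsilon\to\infty$, we may assume $m\to\zeta$ with all $|\zeta_a|=1$. The left side of (8) is at most $2|m_a-\zeta_a|$ and so tends to zero.

Fix $v\in\mathbb R^k$, and let $z^t$ equal $ze^{\mathrm itv_a}$ on $\mathcal I_a$. The third derivative of $t\mapsto\mathcal E(z^t)$ is bounded in absolute value by $2(1+\epsilon)\hat{\mathcal E}(v)\max_{a,b}|v_a-v_b|$. Stability therefore gives $\mathcal E(z^t)\ge\mathcal E(z)-C_v|t|^3$, with $C_v$ independent of the network. Also,
$$
\mathcal B(z^t)-\mathcal B(z)=\hat{\mathcal E}(me^{\mathrm itv})-\hat{\mathcal E}(m).
$$
Using (7) and passing to the limit, $\hat{\mathcal E}(\zeta e^{\mathrm itv})\ge\hat{\mathcal E}(\zeta)-C_v|t|^3$ for all $t$. Hence $\zeta$ is stable.

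*Part 2.* Now $\zeta$ is synchronous, and we rotate so that $\zeta=\mathbf 1$. By (17), $\sum_a\nu_a|Z_a-m_a|^2$ is bounded, so the hidden values $Z_a$ tend to $1$. Only edges between hidden vertices lie on cycles. With $\psi=\operatorname{Im}Z$,
$$
J_e-d\psi_e=\operatorname{Im}\big((\bar Z_u-1)\,dZ_e\big).
$$
Thus (15) gives $R\le\max_a|Z_a-1|^2E_0$. By (14), $E_0=0$ far enough along the sequence, so $z$ is exactly synchronous.

*Part 3.* Up to rotation there are finitely many strictly stable reduced states, since they are isolated points of a real algebraic set. So fix one, $\zeta$, and put $\operatorname{dist}(m)=\min_t\|m-e^{\mathrm it}\zeta\|$. Choose $0<\rho\le\delta/2$ such that $\hat{\mathcal E}(\zeta')>\hat{\mathcal E}(\zeta)$ for every unimodular $\zeta'$ with $\operatorname{dist}(\zeta')=\rho$. Let
$$
O=\{\theta:\operatorname{dist}(m(z))<\rho\}.
$$
The state equal to $\zeta_a$ on each $\mathcal I_a$ lies in $O$ and has $\mathcal E\le(1+\epsilon)\hat{\mathcal E}(\zeta)$.

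Suppose points of $\partial O$ satisfied this energy bound along a sequence $\epsilon\to0$. Their means would accumulate at a unimodular $\zeta'$ with $\operatorname{dist}(\zeta')=\rho$ and $\hat{\mathcal E}(\zeta')\le\hat{\mathcal E}(\zeta)$, a contradiction. So $\inf_OU<\min_{\partial O}U$ for small $\epsilon$.

The minimum of $U$ on $\bar O$ is then a local minimum, and a rotation of it satisfies (8). If $\zeta$ is nonsynchronous, take $\rho$ small enough that $\bar O$ contains no synchronous state, and apply Lemma 1. ∎

### F. Proof of Theorem 7

Scale so that $w_p=1$, and assume $q>0$, since otherwise the graph is disconnected. Put $d=np$, and let $\mu$ be the smallest expected number of neighbors of a node. For large $n$, $c_0d/2\le\mu\le d$. Implicit constants depend only on $c_0$ and $\gamma$.

If $\mu\le0.9\log n$, one community has an expected number of isolated nodes at least $n^{0.1-o(1)}$. Two isolation events in it have joint probability $(1-p)^{-1}=1+o(1)$ times the product of their probabilities. By the second moment method, the graph is disconnected with high probability. We may therefore assume $\mu>0.9\log n$.

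*Light nodes.* As in [9], [22], we treat nodes of low degree separately. Call a node *light* if it has at most $c_1d$ neighbors, and *heavy* otherwise. For a small constant $c_1>0$, Chernoff's bound shows that a node is light with probability at most $e^{-0.9\mu}$, even if two specified potential neighbors are disregarded.

The expected number of pairs of light nodes within distance two is then at most $n(d+d^2)e^{-1.8\mu}=o(1)$. Assume there is no such pair.

*Decomposition.* Let $A$ be the weighted adjacency matrix without loops and $d_i$ the weighted degree. Let $t_i$ be the tie weight at $i$, $N$ the number of ties, and $W=\gamma N$. On a connected sample, write a real $f$ as its $d_i$-weighted community means plus a remainder $r$. Put $\Delta=m_a(f)-m_b(f)$ and $\|r\|_D^2=\sum d_ir_i^2$. Then
$$
\mathcal E(f)=W\Delta^2+\|r\|_D^2-r^TAr+2\Delta\Big(\sum_{i\in\mathcal I_a}t_ir_i-\sum_{i\in\mathcal I_b}t_ir_i\Big). \tag{18}
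$$
We show that the last two terms are negligible, uniformly in $f$. All expectations below are unconditional.

*The term $r^TAr$.* A light node has only heavy neighbors, and a heavy node has at most one light neighbor. Let $r'$ be the restriction of $r$ to the heavy nodes, so that $\|r'\|^2=O(1/d)\|r\|_D^2$. By Cauchy–Schwarz, the edges at light nodes contribute at most $2\|r\|_D\|r'\|=O(d^{-1/2})\|r\|_D^2$ in absolute value.

Let $\bar A$ be the block-constant matrix with entries $p$ and $\gamma q$. By [21, Theorem 5.2], a graph with independent edges of probability at most $d/n$, where $d\ge0.9\log n$, has adjacency matrix within $O(\sqrt d)$ of its mean in spectral norm, with high probability. Apply this to the internal edges and to the ties. It gives
$$
|r'^T(A-\bar A)r'|=O(d^{-1/2})\|r\|_D^2 .
$$

Next, $|r'^T\bar Ar'|\le p(|s_a|+|s_b|)^2$, where $s_a=\sum_{i\in\mathcal I_a}r_i'$. Let $\bar d_a\ge\gamma\mu$ be the expected weighted degree in $\mathcal I_a$. Since $\sum_{\mathcal I_a}d_ir_i=0$, Cauchy–Schwarz gives $\bar d_a|s_a|\le\sqrt X\,\|r\|_D$, where
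$$
X=\sum_{i\text{ heavy}}\frac{(d_i-\mathbb Ed_i)^2}{d_i}+\sum_{i\text{ light}}d_i .
$$
We have $\operatorname{Var}d_i\le d$ and $de^{-0.9\mu}=O(1)$, so $\mathbb EX=O(n)$. Thus $X\le n\sqrt d$ with high probability, and $ps_a^2=O(d^{-1/2})\|r\|_D^2$. The same holds for $s_b$. Altogether, $|r^TAr|=o(1)\|r\|_D^2$.

*The cross term.* The ratio $\rho_i=\mathbb Et_i/\mathbb Ed_i=O(q/p)$ is constant on each community. Hence each sum $\sum t_ir_i$ in (18) equals $\sum(t_i-\rho_id_i)r_i$. Its absolute value is at most $\sqrt Y\|r\|_D$, where
$$
Y=\sum_{i:\,d_i>0}\frac{(t_i-\rho_id_i)^2}{d_i}.
$$
The variable $t_i-\rho_id_i$ has mean zero and variance $O(nq)$, so heavy nodes contribute $O(n^2q/d)$ to $\mathbb EY$. A light node contributes at most $t_i+\rho_i^2d_i$ to $Y$, so light nodes contribute $O(n^2qe^{-0.9\mu})$ to $\mathbb EY$. Therefore $\mathbb EY=O(\mathbb EN/d)$, and $Y\le d^{-1/2}\mathbb EN$ with high probability.

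The event $1\le N<d^{-1/4}\mathbb EN$ is empty if $\mathbb EN\le d^{1/4}$. Otherwise it has probability $O(d^{-1/4})$ by Chebyshev's inequality. So, outside an event of probability $o(1)$, a connected sample has $Y=o(W)$. Now (18) gives, uniformly in $f$,
$$
\mathcal E(f)=(1+o(1))\big(W\Delta^2+\|r\|_D^2\big).
$$

*The tree.* Attach each node to a hidden vertex for its community with conductance $d_i$, and join the two hidden vertices with conductance $g$. By (17), this tree has the form $W'\Delta^2+\|r\|_D^2$, where
$$
1/W'=1/\nu_a+1/\nu_b+1/g .
$$
Varying $g$ gives every $W'>0$ with $W'(1/\nu_a+1/\nu_b)<1$.

Let $n_a,n_b$ be the community sizes. The variables $W,\nu_a,\nu_b$ have variance $O(nd)$, and $\nu_a,\nu_b$ have means of order $nd$. With high probability,
$$
\frac W{\nu_a}+\frac W{\nu_b}=\frac{\gamma qn_b}{pn_a+\gamma qn_b}+\frac{\gamma qn_a}{pn_b+\gamma qn_a}+o(1)\le1+o(1),
$$
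because $\gamma q\le p$. We can thus choose $W'=(1-o(1))W$. After rescaling, the tree is a $(1+o(1))$-equivalent, and Theorem 3 applies. ∎

### G. Proof of Theorem 8

Let $\theta$ be a stable operating point. Put $\psi=\theta-\theta^*$ and $z=e^{\mathrm i\psi}$. In this proof, $\mathcal E$ is the form of $L^*$, with weights $w^*_{ij}=w_{ij}\cos\theta^*_{ij}$. Suppose $\mathcal E(z)>0$. Define $\phi,\Gamma,h,h_H$ as in Appendix C, and let $s=\sqrt{\kappa\Gamma/\mathcal E(z)}$. Inequalities (11) and (13) hold for every unimodular $z$, and $R=0$ on a tree.

Subtracting the two power-flow equations gives
$$
\sum w^*_{ij}\sin\psi_{ij}\,\phi_{ij}=\sum w^*_{ij}\tan\theta^*_{ij}\,(1-\cos\psi_{ij})\,\phi_{ij}.
$$
Since $1-\cos\psi_{ij}\le|z_i-z_j|$, Cauchy–Schwarz yields $|h'(0)|\le2\tau s\,\mathcal E(z)$. Step 1 of Appendix C becomes
$$
1-\tau s-\frac{s^2}4\le\frac{h(1/2)}{\mathcal E(z)}\le\kappa-\frac{3s^2}4 .
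$$
Hence $s\le\tau+\sqrt{\tau^2+2(\kappa-1)}$.

Stability along $\operatorname{Re}z$ and $\operatorname{Im}z$ gives
$$
\sum w^*_{ij}\big(\cos\psi_{ij}-\tan\theta^*_{ij}\sin\psi_{ij}\big)|z_i-z_j|^2\ge0 .
$$
As $|z_i^2-z_j^2|^2=2(1+\cos\psi_{ij})|z_i-z_j|^2$, it follows that $\mathcal E(z^2)\ge2(1-\tau)\mathcal E(z)$. By (3) and (13), $2(1-\tau)\le4\kappa/3+8s^2/3$. This says $4s^2\ge3-3\tau-2\kappa$, contradicting (9). Therefore $\mathcal E(z)=0$, and $\theta$ is a rotation of $\theta^*$. ∎
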